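\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IRKA}{\textsf{\small IRKA}}
\newcommand{\SSS}{\textsf{\small SSS}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bE}{\boldsymbol E}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\by}{\boldsymbol y}
\newcommand{\cK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
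\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{Nonconvergence of the Iterative Rational Krylov Algorithm on Open Sets of Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Rational Krylov Algorithm (\IRKA) for optimal $\Htwo$ model reduction converges locally for state-space-symmetric systems. We show that for every large $n$ there is an open set of real, stable, single-input-single-output systems of order $n$ on which the undamped iteration fails at all reduced orders $r\le\gamma n$ simultaneously, where $\gamma>0$ is an absolute constant. At these orders no stationary model is attractive, the optimal one included, and from almost every conjugate-closed set of shifts the iteration does not converge to a stable model. The range contains orders with optimal relative error below $n^{-\gamma}$. For any $R$, failure at the orders $2,\dots,R$ also occurs for passive systems, of sufficiently high order, with $\bA=\bA^T$ and $\bc$ arbitrarily close to $\bb$.
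\end{abstract}

\section{Introduction}

Let $\bA\in\RR^{n\times n}$ have its eigenvalues in the open left half-plane, and let $\bb,\bc\in\RR^n$. The system
\[
\dot{\boldsymbol x}(t)=\bA\boldsymbol x(t)+\bb\,u(t),\qquad y(t)=\bc^T\boldsymbol x(t)
\]
is identified with its transfer function $H(s)=\bc^T(s\bI-\bA)^{-1}\bb$. Optimal $\Htwo$ model reduction asks for a real stable system $H_r$ of order $r<n$ that minimizes
\begin{equation}\label{eq:problem}
\|H-H_r\|_{\Htwo}^2=\frac1{2\pi}\int_{-\infty}^\infty|H(it)-H_r(it)|^2\,dt .
\end{equation}
Interpolatory methods start from shifts $s_1,\dots,s_r$. They form $\bV$ and $\bW$ with columns $(s_j\bI-\bA)^{-1}\bb$ and $(s_j\bI-\bA^T)^{-1}\bc$, using derivatives for repeated shifts, and put
\begin{equation}\label{eq:proj}
\bA_r=(\bW^T\bV)^{-1}\bW^T\bA\bV,\qquad \bb_r=(\bW^T\bV)^{-1}\bW^T\bb,\qquad \bc_r=\bV^T\bc .
\end{equation}
When the required inverses exist, the resulting model matches $H$ and $H'$ at each shift \cite{Grimme}. The first-order conditions for (\ref{eq:problem}) say where the shifts should be.

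\begin{thm}[\cite{ML,GAB}; see \cite{BY} for multiple poles]\label{thm:ML}
Let $H_r$ be a local minimizer of (\ref{eq:problem}) of order $r$. If $\lambda$ is a pole of $H_r$ of multiplicity $m$, then $H-H_r$ vanishes at $-\lambda$ to order at least $2m$.
\end{thm}

We call a real stable model of exact order $r$ with this interpolation property \emph{stationary}. The algorithm of Gugercin, Antoulas and Beattie \cite{GAB} looks for one by fixed point iteration.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm \IRKA} \cite{GAB}.
\begin{enumerate}
\item Choose $r$ shifts, closed under complex conjugation.
\item Compute the model (\ref{eq:proj}).
\item Replace the shifts by the eigenvalues of $-\bA_r$ and return to Step 2.
\end{enumerate}
\end{minipage}}
\end{center}

Flagg, Beattie and Gugercin \cite{FBG}, building on \cite{KLRV}, proved that nondegenerate local minimizers attract \IRKA\ when the system is state-space-symmetric (\SSS), that is, when $\bA=\bA^T$ and $\bc=\bb$. For other systems individual failures are known. A third-order example in \cite{GAB} has a repelling optimum for $r=1$. Beattie, Drma\v c and Gugercin \cite{BDG} observe apparent two-cycles and describe the general limiting behavior as an open problem. Damping and line searches have been proposed in response \cite{KV,MBDG}.

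These examples leave room for the simplest remedies, which are to restart from other shifts or to change $r$. One might hope that, for all but exceptional systems, some nearby order has an attractive stationary model. In this paper we show that this is false. We construct open sets of systems of large order $n$ on which the undamped iteration fails from almost every start at every order up to a fixed fraction of $n$. Batterson and Smillie \cite{BS} proved a negative result in the same spirit for the Rayleigh quotient iteration.

The construction starts from the symmetric theory of \cite{FBG}. A rotation of the frequency variable turns an even \SSS\ system into another real system, on which \IRKA\ acts as the symmetric iteration followed by a reflection. Real reduced models correspond to pole patterns invariant under that reflection. We therefore need an \SSS\ system all of whose invariant stationary models are saddle points. Baratchart, Stahl and Wielonsky \cite{BSW} obtained a related loss of uniqueness for Markov functions, in all odd degrees up to a given one. Here both parities have to be treated at once.

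\section{Rotated State-Space-Symmetric Systems}\label{sec:rot}

We work in the unit disc, with
\[
w=\frac{s-1}{s+1},\qquad f(w)=(s+1)H(s)=2\bc^T\big((\bI-\bA)+w(\bI+\bA)\big)^{-1}\bb .
\]
The function $f$ is real, meaning that it has real Taylor coefficients, and it is analytic on the closed disc. Its norm in the Hardy space $H^2$ of the disc is $\sqrt2\,\|H\|_{\Htwo}$. Models of order at most $r$ become quotients $p/q$ with $\deg p<r$ and $\deg q\le r$. If $w_j$ is the image of $s_j$, a pole at $-s_j$ becomes a factor $1-w_jw$ of $q$.

Encode the shifts by $\omega(w)=\prod_j(w-w_j)$, and write $\omega^*(w)=\prod_j(1-\bar w_jw)$. Hermite interpolation becomes the square linear system
\begin{equation}\label{eq:lin}
qf-p\equiv0\pmod{\omega^2},\qquad \deg p<r,\quad\deg q\le r,\quad q(0)=1 .
\end{equation}
Where it is nonsingular, set $T_f(\omega)=w^rq(1/w)$. This is a holomorphic function of the coefficients of $\omega$, and a rational one if $f$ is rational.

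The map $T_f$ is the \IRKA\ step, whenever that step is defined and no old or new shift equals $-1$. Indeed, let $\Pi(s)=\prod_j(s-s_j)$. If $\bW^T\bV$ is invertible, the characteristic polynomial $\chi$ of $\bA_r$ is, up to a factor, the only polynomial of degree at most $r$ with $\bc^Tt(\bA)\Pi(\bA)^{-2}\chi(\bA)\bb=0$ for all $t$ of degree less than $r$. By the residue theorem these conditions say that $\chi H$ is congruent modulo $\Pi^2$ to a polynomial of degree less than $r$. In the variable $w$ this is (\ref{eq:lin}).

Let $Z_r(f)$ be the set of real monic $\omega$ of degree $r$, with zeros in the \emph{closed} disc, for which (\ref{eq:lin}) has a solution with $q=\omega^*$. It contains the shift polynomial of every stationary model. Boundary zeros and cancellations are admitted, as in \cite[\S3]{BY}, so that $Z_r(f)$ is compact.

\begin{dfn}\label{dfn:rot}
A minimal \SSS\ system has, in the disc, the form
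\begin{equation}\label{eq:markov}
\varphi(z)=\sum_{k=1}^n\frac{\alpha_k}{1-x_kz},\qquad\alpha_k>0,\quad -1<x_1<\dots<x_n<1 .
\end{equation}
If $\varphi$ is even, the real function $f(w)=\varphi(iw)$ is called a \emph{rotated \SSS\ system}.
\end{dfn}

In the variable $s$, a rotated \SSS\ system is a positive combination of terms $(s+1)/(s^2+2\zeta s+1)$ with $0<\zeta\le1$. It is a bank of oscillators with one natural frequency and different damping ratios.

The rotation takes real reduced models to models that could a priori be complex. We therefore need the complex form of the structure results in \cite[Lemmas 3.1--3.3]{FBG} and \cite{BW}; compare also \cite{BKT}. We include a proof that covers the degenerate cases.

\begin{prop}\label{prop:markov}
Let $\varphi$ be as in (\ref{eq:markov}) and $1\le r<n$. Let $\Omega$ be a complex monic polynomial of degree $r$ with zeros $z_j$ in the closed disc. Suppose that $\Omega^*\varphi-p\equiv0\pmod{\Omega^2}$ with $\deg p<r$. Then the $z_j$ are real, simple and lie in $(x_1,x_n)$. Moreover, with $B=\Omega/\Omega^*$,
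\[
\varphi_r:=\frac p{\Omega^*}=\sum_{j=1}^r\frac{\beta_j}{1-z_jz},\qquad
\varphi-\varphi_r=B^2\psi,\qquad \psi(z)=\sum_{k}\frac{\alpha_kB(x_k)^2}{1-x_kz},
\]
where $\beta_j>0$ and $\psi$ has no zero in the closed disc.
\end{prop}

\begin{proof}
For a finite Blaschke product $\Theta$ let $\cK_\Theta=H^2\ominus\Theta H^2$, and let $d(\Theta)$ be the distance from $\varphi$ to $\cK_\Theta$. Since $\varphi$ is a sum of reproducing kernels, its projection onto $\Theta H^2$ and the squared norm of that projection are
\begin{equation}\label{eq:dist}
\Theta(z)\sum_k\frac{\alpha_k\overline{\Theta(x_k)}}{1-x_kz},\qquad
d(\Theta)^2=\sum_{k,l}\frac{\alpha_k\alpha_l\,\Theta(x_k)\overline{\Theta(x_l)}}{1-x_kx_l}.
\end{equation}
Write $\Omega=v\Omega_1$, where $v$ collects the zeros on the circle, and for now put $B=\Omega_1/\Omega_1^*$. The polynomial $v$ divides $\Omega^*$, hence also $p$. Thus $\varphi_r\in\cK_B$, while $\varphi-\varphi_r$ lies in $B^2H^2$ and vanishes at the zeros of $v$. In particular, $\varphi_r$ is the projection of $\varphi$ onto both $\cK_B$ and $\cK_{B^2}$.

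Let $B^\sharp(z)=\overline{B(\bar z)}$. The triangle inequality in (\ref{eq:dist}) and the inclusion $\cK_B\subset\cK_{BB^\sharp}$ give
\[
d(B)=d(B^2)\le d(BB^\sharp)\le d(B).
\]
Equality in the last step shows that $\varphi_r$ is the projection of $\varphi$ onto $\cK_{BB^\sharp}$, so $\varphi_r$ is real. Equality in the triangle inequality shows that the nonzero numbers $B(x_k)^2$ have a common argument. At least one is nonzero, as $r<n$. By (\ref{eq:dist}), $\varphi-\varphi_r$ is a unimodular multiple of
\[
B(z)^2\sum_k\frac{\alpha_k|B(x_k)|^2}{1-x_kz},
\]
and this sum has positive real part on the closed disc. Hence $v=1$. The zeros of $B^2$ are exactly the zeros in the disc of the real function $\varphi-\varphi_r$. So $\Omega$ is real, and the error formula follows.

For $u\in\cK_{B^2}=\{t/(\Omega^*)^2:\deg t<2r\}$ we have $\sum_k\alpha_ku(x_k)=\langle u,\varphi_r\rangle$. The right side vanishes if $\Omega$ divides $t$. Therefore $\Omega$ is the $r$th orthogonal polynomial for the positive weights $\alpha_k/\Omega^*(x_k)^2$, and its zeros are as stated. Taking $t=\Omega^2/(z-z_j)^2$ gives $\beta_j>0$.
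\end{proof}

It is convenient to put $z=\tanh y$, which maps $|\im y|<\pi/4$ onto the disc, and $K(y)=\sech y$. Write $x_k=\tanh a_k$ and $z_j=\tanh y_j$, and define
\[
\mu=\sum_k\alpha_k\cosh(a_k)\,\delta_{a_k},\qquad
\nu=\sum_j\nu_j\delta_{y_j},\quad\nu_j=\beta_j\cosh y_j .
\]
Then $h:=K*\mu$ equals $K(y)\varphi(\tanh y)$, and $\|\varphi\|^2=\int h\,d\mu$. Proposition \ref{prop:markov} becomes
\begin{equation}\label{eq:error}
E:=h-K*\nu=\widetilde B^{\,2}G,\qquad \widetilde B(y)=\prod_j\tanh(y-y_j),\qquad G=K*(\widetilde B^{\,2}\mu).
\end{equation}
In particular $E\ge0$ on $\RR$, $E(y_j)=E'(y_j)=0$ and $E''(y_j)>0$.

Rotated \SSS\ systems correspond to even positive measures $\mu$ with finitely many atoms. Let $f$ be such a system, $r<n$, and $\omega\in Z_r(f)$. Proposition \ref{prop:markov} applies with $z_j=iw_j$. Thus the $w_j$ are purely imaginary, and since $\omega$ is real, the $z_j$ are symmetric about $0$. The projection $\varphi_r$ of $\varphi$ is then even, and so is $\nu$. We call $y_1<\dots<y_r$ the \emph{nodes} of $\omega$ and $\nu_j$ its \emph{weights}.

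\section{The Main Result}

We say that \IRKA\ \emph{fails at order $r$} for a system if both of the following hold.
\begin{itemize}
\item At every stationary model of order $r$, the Jacobian of the iteration has an eigenvalue with real part less than $-1$.
\item For almost every conjugate-closed set of $r$ initial shifts, the shifts do not converge to a limit in the closed right half-plane.
\end{itemize}
``Almost every'' refers to Lebesgue measure on the coefficients of $\prod_j(s-s_j)$.

\begin{thm}\label{thm:main}
There are absolute constants $\gamma>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a nonempty open set of real, stable, minimal triples $(\bA,\bb,\bc)$ of order $n$ for which \IRKA\ fails at every order $1\le r\le\gamma n$. Each of these systems has a real stable approximant of order at most $\gamma n$ with relative $\Htwo$ error less than $n^{-\gamma}$.
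\end{thm}

The proof uses four lemmas. The first reduces failure to a condition that survives perturbation.

\begin{dfn}\label{dfn:obs}
A real function $f$, analytic on the closed disc, is \emph{obstructed at order $r$} if every $\omega\in Z_r(f)$ has these properties:
\begin{enumerate}
\item[(i)] its zeros lie in the open disc, and (\ref{eq:lin}) is nonsingular;
\item[(ii)] the quotient $g=(\omega^*f-p)/\omega^2$ has no zero in the closed disc;
\item[(iii)] $DT_f(\omega)$ has an eigenvalue with real part less than $-1$.
\end{enumerate}
\end{dfn}

\begin{lemma}\label{lem:open}
Let $f$ be analytic on $|w|\le\varrho$, where $\varrho>1$, and obstructed at order $r$. Then so is every real analytic function that is uniformly close enough to $f$ on $|w|\le\varrho$. If $f$ is rational, \IRKA\ fails at order $r$ for $f$.
\end{lemma}

\begin{proof}
The quotient and remainder of division by $\omega^2$ are given by Cauchy integrals over $|w|=\varrho$. They depend continuously on the dividend and analytically on $\omega$. Hence, if $f_k\to f$ and $\omega_k\in Z_r(f_k)$, a subsequence of $\omega_k$ converges to a point of $Z_r(f)$. Properties (i)--(iii) are open conditions, so they hold far along this subsequence. This proves the first claim.

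Now let $f$ be rational. If an orbit of $T_f$ converges to a polynomial with zeros in the closed disc, passing to the limit in (\ref{eq:lin}) shows that the limit lies in $Z_r(f)$.

We claim that $DT_f$ is invertible at each $\omega\in Z_r(f)$. Differentiate $qf-p=\omega^2g$ in a direction $\dot\omega$ for which $\dot q=0$. This gives $-\dot p=2\omega\dot\omega g+\omega^2\dot g$. So $\omega$ divides $\dot p$, which forces $\dot p=0$. Then $\omega$ divides $\dot\omega g$, and (ii) forces $\dot\omega=0$.

The set $Z_r(f)$ is nonempty, since an optimal model exists. The rational map $T_f$ is therefore a local diffeomorphism outside a proper algebraic set, and preimages of null sets are null. In particular, almost every orbit of $T_f$ is defined for all time, and it agrees with \IRKA\ unless \IRKA\ breaks down.

We use the center-stable manifold theorem \cite[Theorem III.7]{Shub}. If a fixed point of a smooth local diffeomorphism has an eigenvalue of modulus greater than one, it has a neighborhood such that the points whose forward orbits stay there lie in a submanifold of positive codimension. Cover $Z_r(f)$ by finitely many such open neighborhoods. An orbit converging to a point of $Z_r(f)$ eventually stays in one of them. Its starting point thus lies in a countable union of null sets.
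\end{proof}

The next lemma gives a test for obstruction. The Jacobian formula in its proof is that of \cite{KLRV,FBG}, written in the variable $y$.

\begin{lemma}\label{lem:test}
Let $f$ be a rotated \SSS\ system of order greater than $r$. Suppose that the nodes and weights of every $\omega\in Z_r(f)$ satisfy
\begin{equation}\label{eq:test}
\sum_j\nu_jh''(y_j)>0 .
\end{equation}
Then $f$ is obstructed at order $r$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:markov} gives (ii) and the location of the zeros in (i). It also shows that $p/q$, with $q=\omega^*$, has exact order $r$. Let $(\hat p,\hat q)$ solve the homogeneous version of (\ref{eq:lin}), in which $\hat q(0)=0$. Then $\omega^2$ divides $\hat qp-\hat pq$, whose degree is less than $2r$, so this polynomial vanishes. Hence $(\hat p,\hat q)$ is a constant multiple of $(p,q)$, and the constant is zero. This proves (i).

For (iii), let $\bK_l=[K^{(l)}(y_j-y_k)]_{j,k}$, $\bR=\diag(\nu_j)$, $\bE=\diag(E''(y_j))$, and
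\[
\widetilde\bS=\begin{bmatrix}\bK_0&-\bK_1\\ \bK_1&-\bK_2\end{bmatrix}.
\]
The Fourier transform of $K$ is $\pi\sech(\pi\xi/2)$. So the quadratic form of the symmetric matrix $\widetilde\bS$ at $(\boldsymbol u,\boldsymbol v)$ equals
\[
\frac12\int_\RR\sech(\pi\xi/2)\,\Big|\sum_j(u_j+i\xi v_j)e^{i\xi y_j}\Big|^2d\xi ,
\]
and $\widetilde\bS$ is positive definite. Its Schur complement $\bS=-\bK_2-\bK_1\bK_0^{-1}\bK_1^T$ satisfies $0\prec\bS\preceq-\bK_2$.

For $\by$ near the node vector, let $\sum_k\hat\nu_kK(\cdot-\hat y_k)$ be the Hermite interpolant of $h$ at the entries of $\by$, and put $\Lambda(\by)=\hat\by$. At the node vector the linearized interpolation conditions read
\[
\widetilde\bS\begin{bmatrix}d\hat{\boldsymbol\nu}\\ \bR\,d\hat\by\end{bmatrix}
=\begin{bmatrix}0\\ \bE\,d\by\end{bmatrix}.
\]
So $\Lambda$ exists by the implicit function theorem, and $D\Lambda=(\bR\bS\bR)^{-1}\bR\bE$.

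Let $\bJ$ reverse the order of the coordinates. Since $h$ is even, $\Lambda(-\bJ\by)=-\bJ\Lambda(\by)$. Thus $\bJ$ commutes with $D\Lambda$. It commutes with $\bR\bE$, and hence with $\bR\bS\bR$. For the all-ones vector $\boldsymbol1$, (\ref{eq:test}) gives
\[
\boldsymbol1^T\bR\bE\boldsymbol1=\sum_j\nu_jh''(y_j)-\boldsymbol\nu^T\bK_2\boldsymbol\nu
>\boldsymbol\nu^T\bS\boldsymbol\nu=\boldsymbol1^T\bR\bS\bR\boldsymbol1 .
\]
The Rayleigh principle on the subspace $\{\boldsymbol v:\bJ\boldsymbol v=\boldsymbol v\}$ shows that $D\Lambda$ has an eigenvector there with eigenvalue $\lambda>1$.

Finally, if $\omega$ has zeros $-i\tanh y_j$, the denominator in (\ref{eq:lin}) is $\prod_j(1-iw\tanh\hat y_j)$. So $T_f(\omega)$ has zeros $-i\tanh(-\hat y_j)$. In the local holomorphic coordinates $\by$, the map $T_f$ is therefore $-\bJ\Lambda$, and its Jacobian has the eigenvalue $-\lambda$.
\end{proof}

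It would suffice to make $h''$ positive at every node. As $h$ is positive and decays, it must be concave somewhere. We will confine the concavity between the extreme atoms to a set $0<|y|<\eta$, after showing that symmetric sets of nodes avoid this set.

\medskip
\noindent\textbf{The measures.} Below, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute. Fix $0<\delta\le1/100$. Let $L$ be an integer, sufficiently large in terms of $\delta$, and put $\kappa=\delta\ln L$. Let $P$ be any even function that is real on $\RR$ and analytic on $|\im y|\le1$, with
\begin{equation}\label{eq:P}
|P(y)|\le L^{-1/2}e^{-|\re y|/2}\qquad(|\im y|\le1).
\end{equation}
Define
\[
F(a)=(1-|a|/L)^2+L^{-3}+P(a),\qquad|a|\le L .
\]
Then $0<F\le2$, and $F\ge1/5$ on $[-L/2,L/2]$.

Apply the $N$-point Gauss--Legendre rule to each interval $[j,j+1]\subset[-L,L]$, and multiply its weights by the values of $F$. This gives an even positive measure $\mu_N$ with $2LN$ atoms and mass at most $2$ on each of these intervals. Let $\mathcal E_j$ be the filled ellipse with foci $j,j+1$ and semiminor axis $3/8$. The restriction of $F$ to $[j,j+1]$ extends analytically to $\mathcal E_j$ with a uniform bound. The standard estimate for Gauss quadrature \cite[Theorem 19.3]{Tref} gives, for $u$ analytic on the ellipses,
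\begin{equation}\label{eq:quad}
\Big|\int u\,d\mu_N-\int_{-L}^LuF\,da\Big|\le C\,4^{-N}\sum_j\max_{\mathcal E_j}|u| .
\end{equation}
We take $\mu=\mu_N$ with $N=\lceil2\log_2L\rceil$, and let $f$ be the associated rotated system. The error in (\ref{eq:quad}) is then $O(L^{-3})$ for uniformly bounded $u$.

Note that $h=O(1)$ on $\RR$. In the strip $|\im y|<\pi/4$ we have $|K(y)|\le\sqrt2K(\re y)$ and $|\widetilde B|\le1$. So $E=O(1)$ in this strip, and $E'=O(1)$ on the ellipses.

The third lemma says that a stationary model cannot be much more accurate near $y=0$ than it is on average.

\begin{lemma}\label{lem:center}
If $r\le\kappa L$ and $\omega\in Z_r(f)$, then $G(0)\ge e^{-41\kappa}$.
\end{lemma}

\begin{proof}
Let $\sigma=\mu-\nu$, so that $E=K*\sigma$, and let $I=\int E'(a)\tanh a\,d\mu(a)$. Since $E'$ vanishes at the nodes, $\mu$ may be replaced by $\sigma$ in $I$. Symmetrizing, and using $\tanh a-\tanh a'=\sinh(a-a')K(a)K(a')$, we obtain
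\begin{align*}
I&=\frac12\iint(\tanh a-\tanh a')K'(a-a')\,d\sigma(a)\,d\sigma(a')\\
&=-\frac12\iint\tanh^2(a-a')K(a)K(a')\,d\sigma(a)\,d\sigma(a').
\end{align*}
Fix $a'$, and put $x'=\tanh a'$ and $\Theta(z)=(z-x')^2/(1-x'z)^2$. Then
\[
\int\tanh^2(a-a')K(a)\,d\sigma(a)=\langle\Theta,\varphi-\varphi_r\rangle=\langle\Theta,B^2\psi\rangle .
\]
The modulus of this number is at most the $L^1$ norm of $\psi$ on the circle. The $L^1$ norm of $1/(1-z\tanh a)$ is $O(1+|a|)$. By the Cauchy--Schwarz inequality and $|\widetilde B|\le1$,
\[
\|\psi\|_{L^1}\le C\int(1+|a|)K\widetilde B^{\,2}\,d\mu\le C\,G(0)^{1/2}.
\]
Also $\int K\,d|\sigma|\le2h(0)$, because $E(0)\ge0$. Hence $|I|\le C\,G(0)^{1/2}$.

On the other hand, (\ref{eq:quad}) and integration by parts give
\[
I=-\int_{-L}^LEK^2F\,da-\int_{-L}^LE(a)F'(a)\tanh a\,da+O(L^{-3}).
\]
The first integral is $O(G(0))$, since $E(a)\le G(a)\le e^{|a|}G(0)$. In the second, $P'$ contributes $O(L^{-1/2})$ by (\ref{eq:P}) and Cauchy's estimate. The rest of $-F'(a)\tanh a$ is $(2/L)(1-|a|/L)|\tanh a|$. This is nonnegative, and at least $1/(2L)$ on $[1,L/2]$. As $G(0)=O(1)$, we conclude that
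\begin{equation}\label{eq:upper}
\frac1L\int_1^{L/2}E\,dy\le C\big(G(0)^{1/2}+L^{-1/2}\big).
\end{equation}

For $1\le y\le L/2$, (\ref{eq:error}) and (\ref{eq:quad}) give
\[
E(y)\ge c\int_0^1\widetilde B(y)^2\widetilde B(y-t)^2\,dt-O(L^{-3}).
\]
Now $\int_\RR\ln|\widetilde B|\,dy=-\pi^2r/4$, and the integrand is nonpositive. By Jensen's inequality, the mean of $\widetilde B(y)^2\widetilde B(y-t)^2$ over $[1,L/2]\times[0,1]$ is at least
\[
\exp\Big(-\frac{\pi^2r}{L/2-1}\Big)\ge e^{-20\kappa}\ge L^{-1/5}.
\]
Together with (\ref{eq:upper}) this yields $G(0)\ge c\,e^{-40\kappa}$. The claim follows because $\kappa$ is large.
\end{proof}

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_1>0$, independent of $\delta$ and $P$, such that for $r\le\kappa L$ every nonzero node of every $\omega\in Z_r(f)$ satisfies $|y_j|\ge c_1/\kappa$.
\end{lemma}

\begin{proof}
Let $y_j>0$ be a node and $z_0=\tanh y_j$. We may assume $z_0<1/2$. Both $z_0$ and $-z_0$ are zeros of $B$. So $U=B/(z^2-z_0^2)$ is analytic on the closed disc, with $|U|\le2$ by the maximum principle. Orthogonality of $\Omega$ to $\Omega/(z^2-z_0^2)$ says that
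\begin{equation}\label{eq:moment}
\sum_k\alpha_k(x_k^2-z_0^2)U(x_k)^2=0 .
\end{equation}
Since $U^2\ge B^2$ on $(-1,1)$, we also have $\sum_k\alpha_kU(x_k)^2\ge G(0)\ge e^{-41\kappa}\ge L^{-1/2}$.

Apply (\ref{eq:quad}) to both sums and substitute $x=\tanh a$. It follows that the measure
\[
U(x)^2F(\artanh x)(1-x^2)^{-1/2}\,dx,\qquad|x|\le\tanh L,
\]
has mass $M\ge\frac12e^{-41\kappa}$. After normalization, its second moment is $z_0^2+O(L^{-2})$ by (\ref{eq:moment}).

We show that this probability measure cannot concentrate near $0$. First, $\int_{-1/2}^{1/2}U^2\,dx\le5M$. Let $Q$ be the Taylor polynomial of $U$ of degree $\ell=\lceil30\kappa\rceil$. On $[-1/2,1/2]$ we have $(U-Q)^2\le4\cdot4^{-\ell}\le8M$. The orthonormal Legendre polynomials of an interval are uniformly bounded on compact subsets of its interior \cite[Theorem 7.3.3]{Szego}. Hence
\[
Q(x)^2\le C\ell\int_{-1/2}^{1/2}Q^2\,dx\le C\kappa M\qquad(|x|\le1/4).
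\]
The normalized density is therefore at most $C\kappa$ on $[-1/4,1/4]$, and its second moment is at least $c/\kappa^2$. Thus $y_j^2\ge z_0^2\ge c/\kappa^2-O(L^{-2})$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
We first choose $P$. Put $\eta=c_1/\kappa\le1$ and $S(v)=(\sin v)/v$. For constants $A\ge1$ and $\lambda$, let
\[
\theta(y)=\Big[4-\lambda\,y^2(\eta^2-y^2)\,S(Ay/\eta)^6\Big]\sech(y/2).
\]
We have
\[
\int_\RR y^2(\eta^2-y^2)S(Ay/\eta)^6\sech\frac y2\,dy
=\frac{\eta^5}{A^3}\int_\RR v^2\Big(1-\frac{v^2}{A^2}\Big)S(v)^6\sech\frac{\eta v}{2A}\,dv .
\]
Since $v^4S(v)^6$ is integrable, this is at least $c\eta^5$ once $A$ is a large absolute constant. So there is $0<\lambda\le C\eta^{-5}$ with $\int_\RR\theta=0$. For this $\lambda$,
\begin{equation}\label{eq:theta}
\theta(y)\ge4K(y)\qquad\text{if $y=0$, or if $y$ is real and $|y|\ge\eta$}.
\end{equation}
Moreover $|\theta(y)|\le e^{C_2/\eta}e^{-|\re y|/2}$ for $|\im y|\le3$, with an absolute constant $C_2$.

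The function $\Phi(y)=\int_0^\infty t\,\theta(y+t)\,dt$ satisfies $\Phi''=\theta$. It is even, because $\theta$ is even with zero integral. It therefore obeys the same bound as $\theta$, up to a factor $4$. Set
\[
P(y)=\frac{\Phi(y+i\pi/2)+\Phi(y-i\pi/2)}{2\pi L}.
\]
Taking Fourier transforms gives $K*P=\Phi/L$. Now fix $\delta=\min\{1/100,\ c_1/(4C_2)\}$. Then $e^{C_2/\eta}\le L^{1/4}$, so (\ref{eq:P}) holds for large $L$.

The distributional second derivative of $(1-|a|/L)_+^2$ is $2L^{-2}\mathbf 1_{[-L,L]}-4L^{-1}\delta_0$. The term $L^{-3}$ in $F$, the truncation of $P$ to $[-L,L]$ and the quadrature each change $h''$ by $O(L^{-3})$. Thus, uniformly on $\RR$,
\[
h''(y)=\frac2{L^2}\int_{-L}^LK(y-a)\,da+\frac{\theta(y)-4K(y)}L+O(L^{-3}).
\]
By (\ref{eq:theta}), $h''(y)>0$ for $y=0$ and for $\eta\le|y|\le L$. By Proposition \ref{prop:markov} and Lemma \ref{lem:gap}, these points include all nodes of all $\omega\in Z_r(f)$ with $r\le\kappa L$. Lemma \ref{lem:test} shows that $f$ is obstructed at every order $1\le r\le\delta L\ln L$.

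Given a large $n$, take $L=\lfloor n/(6\log_2n)\rfloor$ and $\gamma=\delta/10$. Then $f$ has order $2LN\le n$, and $\gamma n\le\delta L\ln L$.

To obtain the accurate approximant, let $N'=\lfloor\gamma n/(2L)\rfloor$, so that $3\gamma\log_2n-1\le N'\le N$. The rotated system $\hat f$ associated with $\mu_{N'}$ is real and stable, of order at most $\gamma n$. By (\ref{eq:quad}), $K*(\mu-\mu_{N'})=O(4^{-N'})$ on $\RR$. Hence
\[
\|f-\hat f\|^2=\int K*(\mu-\mu_{N'})\,d(\mu-\mu_{N'})=O(L\,4^{-N'}),\qquad
\|f\|^2=\int h\,d\mu\ge cL .
\]
The relative error is $O(n^{-3\gamma})$, which is less than $n^{-\gamma}$ for large $n$.

Finally, add $n-2LN$ new simple stable real poles with sufficiently small nonzero residues, and take a minimal realization of the sum. Nearby triples are stable and minimal, and their functions are uniformly close to $f$ on some disc of radius $\varrho>1$. The error bound persists, and Lemma \ref{lem:open} gives failure at every order $r\le\gamma n$. \hfill$\Box$

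\section{Nearly Symmetric Systems and Laguerre Functions}

The hypothesis $\bc=\bb$ of \cite{FBG} cannot be replaced by a fixed bound on $\|\bc-\bb\|/\|\bb\|$, even for passive systems with a well-conditioned symmetric state matrix.

\begin{thm}\label{thm:near}
For every $R\ge2$ and $\varepsilon>0$ there is a real minimal system, of an order depending on $R$ and $\varepsilon$, such that
\begin{enumerate}
\item[(a)] $\bA=\bA^T$ has its spectrum in $[-1-\varepsilon,-1]$;
\item[(b)] $\|\bc-\bb\|\le\varepsilon\|\bb\|$, $\re H(it)>0$ for real $t$, and the impulse response is positive;
\item[(c)] \IRKA\ fails at all orders $2,\dots,R$, for this system and for all sufficiently close triples.
\end{enumerate}
If (b) is not required, the order $1$ can be included in (c).
\end{thm}

The additional ingredient is that a dominant pole moves an obstruction up by one order.

\begin{lemma}\label{lem:shift}
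Let $f$ be obstructed at order $r$, and let $u=u_0+u_1w+w^2f$ with $u_0,u_1\in\RR$. Then $1+\tau u$ is obstructed at order $r+1$ for all small $\tau>0$.
\end{lemma}

\begin{proof}
Put $t=(p-q)/\tau$, and let $q_{r+1}$ and $t_{r+1}$ denote the coefficients of $w^{r+1}$. For $1+\tau u$ at order $r+1$, the system (\ref{eq:lin}) becomes
\begin{equation}\label{eq:lin2}
qu-t\equiv0\pmod{\omega^2},\qquad q_{r+1}+\tau t_{r+1}=0,\qquad q(0)=1,
\end{equation}
with $\deg q,\deg t\le r+1$. This still makes sense for $\tau=0$. In that case, if $\omega=w\omega_1$, the substitution $t=(u_0+u_1w)q+w^2p_1$ makes it equivalent to (\ref{eq:lin}) for $f$ at $\omega_1$, with the same quotient $g$.

Let $\tau_k\to0$ and $\omega^{(k)}\in Z_{r+1}(1+\tau_ku)$. Pass to a subsequence with $\omega^{(k)}\to\omega$. The polynomials $t$ are the remainders of $(\omega^{(k)})^*u$ modulo $(\omega^{(k)})^2$, so they converge. Hence $\omega^{(k)}(0)=q_{r+1}\to0$. It follows that $\omega=w\omega_1$ with $\omega_1\in Z_r(f)$, and that (\ref{eq:lin2}) is nonsingular at $(\tau,\omega)=(0,w\omega_1)$.

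The iteration map and the quotient $(qu-t)/\omega^2$ are thus analytic in $(\tau,\omega)$ near this point. For $\tau=0$ the map preserves the hyperplane $\omega(0)=0$ and acts on it as $T_f$. So its Jacobian has every eigenvalue of $DT_f(\omega_1)$. By continuity, (i)--(iii) hold at $\omega^{(k)}$ for large $k$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:near}:}
The proof of Theorem \ref{thm:main} supplies a function obstructed at the orders $1,\dots,R$. On a disc of some radius $\varrho>1$ it is a uniform limit of real polynomials. Each monomial is in turn a limit of divided differences of $\xi\mapsto1/(1-\xi w)$ at small positive points. By Lemma \ref{lem:open}, some function
\[
f=\sum_k\frac{\beta_k}{1-\xi_kw}
\]
is obstructed at the orders $1,\dots,R$. Here the $\beta_k$ are real and nonzero, and the numbers $\sigma_k=(1+\xi_k)/(1-\xi_k)$ are distinct points of $(1,1+\varepsilon]$. A diagonal realization proves the last assertion.

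Now apply Lemma \ref{lem:shift} to $u=\sum_k\beta_k\xi_k^{-2}/(1-\xi_kw)$. The function $1+\tau u$ corresponds to
\[
H(s)=\frac1{s+1}+\tau\sum_k\frac{\rho_k}{s+\sigma_k},
\]
with real $\rho_k\ne0$ independent of $\tau$. Realize it by $\bA=-\diag(1,\sigma_1,\sigma_2,\dots)$, $b_0=c_0=1$, $b_k=\sqrt{\tau|\rho_k|}$ and $c_k=\operatorname{sgn}(\rho_k)\,b_k$. Since $\sigma_k>1$, the first term dominates both $\re H(it)$ and the impulse response when $\tau$ is small. This gives (a) and (b), and Lemma \ref{lem:open} gives (c). \hfill$\Box$

\medskip
If openness is given up, one explicit system defeats the iteration at every reduced order.

\begin{prop}
Let $H(s)=(s-1)^{n-1}/(s+1)^n$ and $1\le r<n$. For almost every conjugate-closed set of $r$ initial shifts, \IRKA\ does not converge to a stationary model of order $r$.
\end{prop}

\begin{proof}
Here $f=w^{n-1}$. For $\tau>0$ put $\omega_\tau(w)=\tau^r\omega(w/\tau)$. Scaling (\ref{eq:lin}) gives $T_f(\omega_\tau)=T_f(\omega)_{1/\tau}$.

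Suppose that the orbit of $\omega$ converges to the shift polynomial $\hat\omega$ of a stationary model. Then $\hat\omega\ne w^r$, since otherwise (\ref{eq:lin}) with $q=1$ forces $p=0$. For $\tau\ne1$, the even and odd iterates of $\omega_\tau$ therefore converge to the distinct limits $\hat\omega_\tau$ and $\hat\omega_{1/\tau}$. So the measurable set of successful starts meets each curve $\{\omega_\tau:\tau>0\}$ at most once. It is null by Fubini's theorem.
\end{proof}

These results concern the undamped iteration with conjugate-closed shifts. They do not apply to the damped and line-search methods of \cite{KV,MBDG}, and they do not exclude convergence to an unstable model. Our constant $\gamma$ is small, and we have not estimated the size of the open sets. We do not know whether, for large $n$, an open set of systems can fail at every order $r<n$.

\begin{thebibliography}{99}

\bibitem{BKT} L.~Baratchart, R.~K\"ustner and V.~Totik. Zero distributions via orthogonality. \emph{Ann. Inst. Fourier}, 55:1455--1499, 2005.

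\bibitem{BSW} L.~Baratchart, H.~Stahl and F.~Wielonsky. Non-uniqueness of rational best approximants. \emph{J. Comput. Appl. Math.}, 105:141--154, 1999.

\bibitem{BW} L.~Baratchart and F.~Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. \emph{Constr. Approx.}, 9:1--21, 1993.

\bibitem{BY} L.~Baratchart and M.~Yattselev. Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle. arXiv:0909.0461, 2009.

\bibitem{BS} S.~Batterson and J.~Smillie. Rayleigh quotient iteration for nonsymmetric matrices. \emph{Math. Comp.}, 55:169--178, 1990.

\bibitem{BDG} C.~Beattie, Z.~Drma\v c and S.~Gugercin. Revisiting IRKA: connections with pole placement and backward stability. arXiv:1911.05804, 2019.

\bibitem{FBG} G.~Flagg, C.~Beattie and S.~Gugercin. Convergence of the Iterative Rational Krylov Algorithm. arXiv:1107.5363, 2011.

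\bibitem{Grimme} E.~J.~Grimme. \emph{Krylov Projection Methods for Model Reduction}. PhD thesis, University of Illinois at Urbana-Champaign, 1997.

\bibitem{GAB} S.~Gugercin, A.~C.~Antoulas and C.~Beattie. $\Htwo$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30:609--638, 2008.

\bibitem{KLRV} W.~Krajewski, A.~Lepschy, M.~Redivo-Zaglia and U.~Viaro. A program for solving the $L_2$ reduced-order model problem with fixed denominator degree. \emph{Numer. Algorithms}, 9:355--377, 1995.

\bibitem{KV} W.~Krajewski and U.~Viaro. Iterative-interpolation algorithms for $L_2$ model reduction. \emph{Control Cybernet.}, 38, 2009.

\bibitem{ML} L.~Meier and D.~Luenberger. Approximation of linear constant systems. \emph{IEEE Trans. Automat. Control}, 12:585--588, 1967.

\bibitem{MBDG} P.~Mlinari\'c, C.~Beattie, Z.~Drma\v c and S.~Gugercin. IRKA is a Riemannian gradient descent method. arXiv:2311.02031, 2023.

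\bibitem{Shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{Szego} G.~Szeg\H o. \emph{Orthogonal Polynomials}. 4th edition, American Mathematical Society, 1975.

\bibitem{Tref} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\end{thebibliography}
\end{document}
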